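# Model Collapse by Iteration: Tight Limits on Regularized Retraining

Claude

*Autonomous unpublished manuscript*

**Abstract.** When each generation of a model is fitted to samples from the previous one, estimation errors accumulate. Existing analyses of this *model collapse* treat restricted kinds of estimators and leave open whether a better regularizer could stop it. We answer this question using the shifted-divergence argument behind privacy amplification by iteration. The *gain* of a learner is its Lipschitz constant as a map from the old model to the new one. For Gaussian means in $\mathbb R^d$, with $T$ generations, $n$ samples per generation and gain at most $L\ge1$, we prove that the minimax squared error is
$$\Theta\Big(\frac{\tau}{n}\Big(d+\ln\frac T\tau\Big)\Big),\qquad \tau=\sum_{k=0}^{T-1}L^{-2k}.$$
For $L=1$, which covers every convex penalty, it is exactly $dT/n$.

As applications, we determine which sample-size schedules keep the error bounded under convex regularization, and we find the optimal nonparametric rate. We also show that in linear regression with fresh Gaussian covariates, no sequence of convex penalties prevents linear growth of the error before it reaches the order of the label noise.

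## 1 Introduction

Generative models are increasingly trained on the output of other generative models. The basic abstraction of this practice is *recursive training* [SSZ+24]. A first model is fitted to real data, and each later model sees only a sample from its predecessor. If the model is a Gaussian mean and the learner is the sample average, the estimates perform a random walk. After $T$ generations the squared error is $dT/n$.

The best understood remedies change the data, by retaining old samples, mixing in real ones, or enlarging the sample superlinearly. It would be cheaper to change the learner, and regularization is the natural candidate [DFK24]. Can a suitable sequence of penalties, constraints or priors stop the error from growing? If so, how strongly nonconvex must it be? Direct calculation is of little help here, because a composition of noisy nonlinear estimators has no tractable law.

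We approach the question through differential privacy. Feldman, Mironov, Talwar and Thakurta [FMTT18] showed that an iteration alternating Gaussian noise with 1-Lipschitz maps hides its starting point, provided the intermediate states are not revealed. Recursive training has the same form. Sampling supplies the noise, the learner supplies the map, and old generations are discarded. The starting point that gets hidden is the true distribution.

Say that a learner has *gain* at most $L$ if moving the data-generating parameter by a distance $\delta$ moves the law of its output by at most $L\delta$ in Wasserstein distance. Least squares with any convex penalty has gain at most 1 in the Gaussian model. A $\rho$-weakly convex penalty gives gain at most $1/(1-\rho)$. Our main result determines what each amount of gain can achieve.

**Theorem 1.** *Let $R^*(L)$ be the minimax squared error of the worst of $T$ generations in the model $\mathcal N(\theta,I_d)$, over learners of gain at most $L$. There is an absolute constant $C$ such that for all $d,n,T\ge1$ and $L\ge1$, with $\tau=\sum_{k<T}L^{-2k}$,*
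$$\frac\tau n\max\Big\{d,\ \frac1{400}\ln\frac T\tau\Big\}\ \le\ R^*(L)\ \le\ \frac{C\tau}{n}\Big(d+\ln\frac T\tau\Big).$$
*Moreover, $R^*(1)=dT/n$.*

Thus with gain $1+\gamma$ the error must grow linearly for about $1/\gamma$ generations. After that it can be held to logarithmic growth. The lower bound assumes nothing about bias or linearity, and the learners may be randomized and may differ between generations.

The upper bound needs a new construction. The classical way to stop noise from accumulating is to round to a discrete set, but rounding has infinite gain. Smoothly rounding each coordinate leads to $d\ln(T/\tau)$ in place of $d+\ln(T/\tau)$. Smoothly rounding to a high-dimensional code runs into a different obstacle: the regions where it acts have exponentially small volume, so the model drifts far before entering one. We instead *grow* the code, doubling its block length repeatedly while the model is carried along by slowly moving codewords.

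The method has three further consequences.

**Sample-size schedules.** Xu, He and Cheng [XHC25] ask how much data is needed to prevent collapse. For gain at most 1 and sample sizes $n_t$, we show that the minimax error is exactly $d\sum_t1/n_t$. When the series diverges, the model forgets the truth entirely.

**Nonparametric estimation.** Regularization is essential over smoothness classes. Over a Sobolev ellipsoid, the optimal rate for gain 1 is that of a single generation with $n/T$ samples.

**Regression with fresh covariates.** When the design is redrawn in each generation, penalized least squares need not be 1-Lipschitz. We show that its gain is nevertheless $1+O(d/n)$ for every convex penalty, which forces error $\Omega(\min\{dT/n,1\})$.

**Organization.** Section 2 fixes the model and notation. Section 3 bounds the information that survives retraining. Section 4 proves Theorem 1, and Section 5 gives the applications.

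### 1.1 Related Work

Shumailov et al. [SSZ+24] analyzed the Gaussian model with sample moments. Dohmatob, Feng and Kempe [DFK24] analyzed least squares and ridge regression, and proposed adapting the penalty. Suresh, Thangaraj and Khandavally [STK24] found rates of collapse for maximum likelihood. Dey and Donoho [DD24] treated asymptotically linear estimators. Xu, He and Cheng [XHC25] derived sample-size schedules under assumptions on an estimator's tails and bias. To our knowledge, no earlier lower bound covers all convex penalties, and no tradeoff with the gain was known. Table 1 compares the results.

| Learners | Error after $T$ generations | Regime |
|---|---|---|
| Sample mean, least squares [SSZ+24, DFK24] | order $dT/n$ | these estimators |
| Asymptotically linear [DD24] | relative efficiency tends to 0 | $n\to\infty$, then $T\to\infty$ |
| Gain $\le1$ (this work) | minimax value $dT/n$ | all $d,n,T$ |
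| Gain $\le1+\gamma$ (this work) | minimax rate $\frac{d+\ln(\gamma T)}{\gamma n}$ | all $1/T\le\gamma\le1$ |

*Table 1: Recursive training with no real data after the first generation.*

Accumulating data or receiving fresh real samples leads to different problems [GSD+24, DD24, ABK+26].

Shifted divergences are due to [FMTT18], and other Lipschitz constants appear in [BBGG19, AT22]. The form for Markov kernels in Section 3 is, apart from time dependence, due to Altschuler and Chewi [AC23]. We include its short proof. A related Fisher-information bound for linear networks appears in [GHS08].

Information loss in cascades of noisy channels, and its prevention by coding, are studied in [NFT07, PW16]. Our logarithmic lower bound is close in spirit to the coupling argument of [PW16]. Those works place no Lipschitz constraint on the relays. Hierarchical error correction is also an old idea [Gác86].

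Our lower bounds apply to a broad class of models. The matching construction is for the Gaussian model, uses the generation index, and is not optimized for constants or running time.

## 2 Preliminaries

Norms are Euclidean. The letters $c,C$ denote positive absolute constants that may change between occurrences.

### 2.1 Divergences

We write $\mathrm D$ for Kullback–Leibler divergence and $W_2$ for quadratic Wasserstein distance. We use the chain rule, convexity and data processing for $\mathrm D$, Pinsker's inequality, and three standard facts. For every event $E$ and bounded function $g$,
$$1-\mathrm{TV}(\mu,\nu)\ge\tfrac12e^{-\mathrm D(\mu\|\nu)},\tag{1}$$
$$\mu(E)\ln\frac1{\nu(E)}\le \mathrm D(\mu\|\nu)+\ln2,\tag{2}$$
$$\mathbb E_\mu g\le \mathrm D(\mu\|\nu)+\ln\mathbb E_\nu e^g.\tag{3}$$
These are the Bretagnolle–Huber inequality, data processing to one bit, and the Donsker–Varadhan inequality.

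**Definition 2 (Shifted divergence).** For $z\ge0$, let
$$\mathrm D^{(z)}(\mu\|\nu)=\inf\{\mathrm D(\mu'\|\nu):W_2(\mu,\mu')\le z\}.$$

This is the definition of [FMTT18] at order one, with $W_2$ replacing $W_\infty$.

### 2.2 Recursive Training

Let $(P_\theta)_{\theta\in\mathbb R^d}$ be a family with $\mathrm D(P_\theta\|P_{\theta'})\le\frac12\|\theta-\theta'\|^2$. The *Gaussian model* $P_\theta=\mathcal N(\theta,I_d)$ satisfies this with equality. So does the regression model of Section 5.3.

Put $\theta_0=\theta$. In generation $t$, a learner receives $n_t$ independent samples from $P_{\theta_{t-1}}$ and outputs $\theta_t$, possibly using fresh randomness. Unless stated otherwise, $n_t=n$. Let $K_t(x)$ be the law of $\theta_t$ given $\theta_{t-1}=x$. By data processing,
$$\mathrm D(K_t(x)\|K_t(y))\le\tfrac{n_t}2\|x-y\|^2.\tag{4}$$

**Definition 3 (Gain and risk).** Learner $t$ has *gain at most $L$* if $W_2(K_t(x),K_t(y))\le L\|x-y\|$ for all $x,y$. The *risk* of a sequence of learners is
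$$\sup_\theta\ \max_{t\le T}\ \mathbb E\|\theta_t-\theta\|^2.$$
In the Gaussian model, $R^*(L)$ is the infimum of the risk over sequences of gain at most $L$.

With $\gamma=\min\{L-1,1\}$, comparing geometric series gives
$$e^{-2}\min\{T,1/\gamma\}\le\tau\le\min\{T,2/\gamma\}.\tag{5}$$

### 2.3 Learners with Small Gain

The following standard facts are proved in Appendix A.

**Proposition 4.** *In the Gaussian model, let $Y$ be the sample mean.*

1. *An $L$-Lipschitz function of $Y$ has gain at most $L$.*
2. *If $\Omega+\frac\rho2\|\cdot\|^2$ is proper, closed and convex, with $0\le\rho<1$, then $\arg\min_x\{\frac12\|Y-x\|^2+\Omega(x)\}$ has gain at most $1/(1-\rho)$.*
3. *Posterior means under log-concave priors have gain at most 1. So do all translation-equivariant estimators.*

## 3 Coupled Retraining

We compare two runs of the same learners on different truths. Initially their difference is entirely a shift. Each generation converts part of the shift into divergence, and multiplies the remainder by at most $L$.

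### 3.1 Shift Reduction in One Generation

**Lemma 5.** *If $K_t$ has gain at most $L$, then for $0\le a\le z$,*
$$\mathrm D^{(L(z-a))}(\mu K_t\|\nu K_t)\le \mathrm D^{(z)}(\mu\|\nu)+\tfrac{n_t}2a^2.$$

*Proof.* For $z=0$ this is data processing. Otherwise take $\mu'$ with $W_2(\mu,\mu')\le z$, and couple $U\sim\mu$ and $U'\sim\mu'$ so that $\mathbb E\|U-U'\|^2\le z^2$. Put $V=U'+\frac az(U-U')$ and draw $W\sim K_t(V)$.

Since $\mathbb E\|U-V\|^2\le(z-a)^2$, the law of $W$ is within $W_2$-distance $L(z-a)$ of $\mu K_t$. Applying data processing and the chain rule to $(U',W)$, and then convexity, gives
$$\mathrm D(\mathrm{law}(W)\|\nu K_t)\le \mathrm D(\mu'\|\nu)+\mathbb E\,\mathrm D(K_t(V)\|K_t(U')).$$
By (4), the last term is at most $n_ta^2/2$. Take the infimum over $\mu'$. ∎

### 3.2 Forgetting by Iteration

**Theorem 6.** *Let $Q_x$ be the law of $\theta_m$ given $\theta_0=x$, for learners of gain at most $L$. Then*
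$$\mathrm D(Q_x\|Q_y)\le\frac{\|x-y\|^2}{2v_m},\qquad v_m=\sum_{t=1}^m\frac{L^{-2(t-1)}}{n_t}.$$

*Proof.* Put $z_0=\|x-y\|$, so that $\mathrm D^{(z_0)}(\delta_x\|\delta_y)=0$. Define
$$a_t=\frac{z_0L^{-(t-1)}}{n_tv_m},\qquad z_t=L(z_{t-1}-a_t).$$
Then $L^{-t}z_t=z_0(1-v_t/v_m)$. Hence every $z_t$ is nonnegative and $z_m=0$. Applying Lemma 5 $m$ times bounds the divergence by $\sum_tn_ta_t^2/2=z_0^2/(2v_m)$. ∎

## 4 The Minimax Risk of Recursive Training

### 4.1 Lower Bounds

Both results of this subsection hold for every family allowed in Section 2.2. The first concerns the last generation alone. Its proof is the van Trees argument [GL95], arranged so that no differentiability assumption on densities is needed.

**Theorem 7.** *For learners of gain at most $L$ and any box $\Theta=\prod_i[-M_i,M_i]$,*
$$\sup_{\theta\in\Theta}\mathbb E\|\theta_T-\theta\|^2\ge\sum_{i:M_i>0}\Big(\frac1{v_T}+\frac{\pi^2}{M_i^2}\Big)^{-1}.$$
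*In particular, the supremum over $\mathbb R^d$ is at least $dv_T$.*

*Proof.* Draw the coordinates of $\theta$ independently. When $M_i>0$, use the density $p(x)=M_i^{-1}\cos^2(\pi x/(2M_i))$ on $[-M_i,M_i]$. It vanishes at the endpoints and satisfies $\int p'^2/p=\pi^2/M_i^2$.

Fix such an $i$ and condition on the other coordinates. Let $g$ be coordinate $i$ of $\theta_T$, clipped to $[-M_i,M_i]$. Clipping can only reduce the error. Let $f(x)$ and $V(x)$ be the mean and variance of $g$ when coordinate $i$ of the truth is $x$.

By Theorem 6 and Pinsker's inequality, $f$ is Lipschitz. For fixed $s\in\mathbb R$, apply (3) to the function $sh(g-f(x))$ and the truths $x+h$ and $x$. As $h\to0$,
$$sh\,(f(x+h)-f(x))\le\frac{h^2}{2v_T}+\frac{s^2h^2}2V(x)+O(|h|^3).$$
Dividing by $h^2$ and optimizing over $s$ gives $f'(x)^2\le V(x)/v_T$ almost everywhere.

Put $\bar V=\int Vp$ and $\bar B=\int(f(x)-x)^2p(x)\,dx$. Integration by parts and Cauchy–Schwarz give
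$$1=\int f'p+\int(f(x)-x)p'(x)\,dx\le\sqrt{\bar V/v_T}+\frac\pi{M_i}\sqrt{\bar B}.$$
By Cauchy–Schwarz again, the mean squared error $\bar V+\bar B$ is at least $(1/v_T+\pi^2/M_i^2)^{-1}$. Sum over $i$. ∎

For constant sample size, $dv_T=d\tau/n$. The logarithmic term arises because each stretch of $\tau$ generations gives two runs another chance to merge.

**Theorem 8.** *Learners of gain at most $L$ have risk at least $\frac{\tau}{400n}\ln\frac T\tau$.*

*Proof.* Let the risk be $r^2$. We may assume it is finite, and it is positive by Theorem 7. Let $m=\lceil\tau\rceil\le T$. There are $k=\lfloor T/m\rfloor\ge T/(4\tau)$ consecutive stretches of $m$ generations. Summing the geometric series for $\tau$ shows $L^{-2}\ge1-1/\tau$, so
$$nv_m\ge\tau\big(1-(1-1/\tau)^m\big)\ge\tau/2.$$

Take two truths at distance $10r$. Couple their runs at the ends of the stretches, using a maximal coupling of each $m$-step transition. Once equal, the runs stay equal.

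At any endpoint, including time 0, Markov's inequality shows that with probability at least $23/25$ each run is at distance less than $5r$ from its truth. On this event the runs are distinct and at most $20r$ apart. By Theorem 6 and (1), they then merge in the next stretch with probability at least
$$q=\tfrac12\exp(-400nr^2/\tau).$$

The events that the first merger occurs in a given stretch are disjoint, and their union has probability at most $2/25$. Hence $23kq\le2$. This gives $\exp(400nr^2/\tau)\ge23k/4\ge T/\tau$. ∎

### 4.2 Codes That Can Be Grown

We now work in the Gaussian model. If $\gamma T\le1$, the sample mean attains the upper bound of Theorem 1, by (5). So assume $\gamma T>1$, and put
$$w=\lceil4/\gamma\rceil,\qquad\lambda=1/w.$$
Measure lengths in units of $\sqrt{w/n}$. Applying a map $\psi_t$ to the sample mean then gives
$$\theta_t=\psi_t(\theta_{t-1}+Z_t),\qquad Z_t\sim\mathcal N(0,\lambda I_d).$$
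Define the grid spacing
$$\Delta=\Big\lceil C_0\sqrt{1+\ln(1+\lambda T)/d}\,\Big\rceil.$$
The absolute constant $C_0$ is chosen last, and no other constant in the construction depends on it.

**Blocks.** For $0\le j\le J=\lfloor\log_2d\rfloor$, split the coordinates into $\lfloor d/2^j\rfloor$ intervals of length $2^j$, with the last interval absorbing the remainder. A level-$j$ block has size $b\in[2^j,2^{j+1})$. For $j\ge1$ it is the union of two or three level-$(j-1)$ blocks, called its children.

**Lemma 9.** *Each level-$j$ block $B$ of size $b$ has a tag function $u_B:\mathbb Z^B\to\{0,1\}^B$, supported on the coordinates $i\equiv j\pmod2$, such that*
$$0<\|a-a'\|^2<b/100\quad\Longrightarrow\quad\|u_B(a)-u_B(a')\|^2\ge b/100.$$
*At level 0 we take $u_B=0$.*

*Proof.* The condition is vacuous for $b=1$. For $b\ge2$, the number $H$ of integer vectors with squared norm below $b/100$ satisfies
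$$H\le e^{4b/100}\Big(\sum_{k\in\mathbb Z}e^{-4k^2}\Big)^b\le1.08^b.$$
Enumerate $\mathbb Z^B$ and assign tags greedily. At most $H$ earlier points constrain a given point, and each excludes at most $H$ tags. Since $H^2<2^{b/3}\le2^{\lfloor b/2\rfloor}$, a tag is always available. ∎

Let $u_B^-$ be the concatenation of the children's tags, or zero at level 0. For $s\in[0,1]$, define the *center with label $a\in\mathbb Z^B$* by
$$c_s(a)=\Delta\big(a+\tfrac12p_s(a)\big),\qquad p_s=(1-s)u_B^-+su_B.$$
At $s=0$, these centers are the products of the children's final centers. Every center is within $\Delta\sqrt b/2$ of $\Delta a$, so every point of $\mathbb R^B$ is within $\Delta\sqrt b$ of a center. Put
$$r_j=2^{j/2}\Delta/160.$$

**Lemma 10.** *For every $s$, centers with distinct labels in a level-$j$ block are at least $4r_j$ apart.*

*Proof.* This is clear for $j=0$, so let $j\ge1$. The labels are integral and $p_s$ takes values in $[0,1]^B$. Comparing coordinates therefore gives
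$$\|c_s(a)-c_s(a')\|\ge\tfrac\Delta2\max\{\|a-a'\|,\ \|p_s(a)-p_s(a')\|\}.$$
If $\|a-a'\|^2\ge2^j/400$, we are done. Otherwise Lemma 9 applies both to $B$ and to a child on which $a$ and $a'$ differ. The old and new tags have disjoint supports, so
$$\|p_s(a)-p_s(a')\|^2\ge\big((1-s)^2+s^2\big)\frac{2^{j-1}}{100}\ge\frac{2^j}{400}.\qquad∎$$

### 4.3 Moving Traps

Fix a level-$j$ block and write $r=r_j$. Suppose that in the current generation each center $c$ is to move by a vector $e_c$ with $\|e_c\|\le\lambda r$. Let $\varphi$ equal 1 on $[0,r]$, equal 0 on $[2r,\infty)$, and be linear in between. The *trap map* is
$$\psi(y)=y+\sum_c\varphi(\|y-c\|)\big(e_c-\lambda(y-c)\big).\tag{6}$$

By Lemma 10, the supports of the summands have disjoint interiors. Each summand is continuous, has norm at most $3\lambda r$, and has Lipschitz constant at most $3\lambda r/r+\lambda=4\lambda$. Thus $\psi$ is $(1+4\lambda)$-Lipschitz, and $1+4\lambda\le L$.

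Over at most $N$ generations at this level, the displacement of the block has $L^4$ norm at most
$$3\lambda rN+C\sqrt{\lambda Nb}\le C\Delta\sqrt b\,(1+\lambda N).\tag{7}$$

Call the block *quiet* during a period if every sum of at most $w$ consecutive noise vectors in that period, restricted to the block, has norm at most $r/16$. Call it *locked* when it is within $r/4$ of a center.

**Lemma 11 (Holding).** *The block is quiet during $N$ generations except with probability $\lceil\lambda N\rceil2^{b/2}e^{-r^2/9216}$. If a quiet block is ever within $r/2$ of a center, it stays within $r$ of that moving center for the rest of the period. It is also locked from $2w$ generations later onward.*

*Proof.* Split the period into windows of length $w$. For the partial sums $S_k$ within a window, $\exp(\|S_k\|^2/4)$ is a submartingale with final mean at most $2^{b/2}$. By Doob's inequality, all these partial sums have norm at most $r/48$ except with probability $2^{b/2}e^{-r^2/9216}$. A sum of at most $w$ consecutive terms is a signed combination of at most three partial sums. A union bound proves the first claim.

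Let $D_t$ be the offset from the center, with time shifted so that $\|D_0\|\le r/2$. If $\|D_{t-1}+Z_t\|\le r$, then (6) gives $D_t=(1-\lambda)(D_{t-1}+Z_t)$. As long as this has held at all earlier steps,
$$D_{t-1}+Z_t=(1-\lambda)^{t-1}D_0+\sum_{s=1}^t(1-\lambda)^{t-s}Z_s.$$
Split the sum into groups of $w$ terms, going backward from $t$. Summation by parts bounds group $k\ge0$ by $e^{-k}r/16$, so the sum has norm at most $r/8$. The condition therefore persists by induction, and
$$\|D_t\|\le e^{-\lambda t}r/2+r/8.$$
This is at most $r/4$ for $t\ge2w$. ∎

The next lemma uses a shift spread over many steps once more, this time to show that a trap is found.

**Lemma 12 (Capture).** *Suppose the centers are stationary. From any starting point, the block is within $r/2$ of a center after $m=\Delta^2w$ generations with probability at least $e^{-C_1b}$, where $C_1$ is absolute.*

*Proof.* Let $c(x)$ be a nearest center to $x$, and let $\ell(x)=\|x-c(x)\|\le\Delta\sqrt b$. With stationary centers, $\ell(\psi(y))\le\ell(y)$.

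Put $A=10^6$ and $\kappa=A\lambda/\Delta^2$, which is at most 1 for large $C_0$. From the same starting point, run the shifted chain
$$X_t=\psi\big(X_{t-1}-\kappa(X_{t-1}-c(X_{t-1}))+Z_t\big).$$
It satisfies $\mathbb E\ell(X_t)^2\le(1-\kappa)\mathbb E\ell(X_{t-1})^2+\lambda b$. Since $m\kappa=A$ and $r^2\ge\Delta^2b/51200$,
$$\mathbb E\ell(X_m)^2\le(e^{-A}+1/A)\Delta^2b\le r^2/8.$$
So the shifted chain succeeds with probability at least $1/2$. By the chain rule, its divergence from the actual chain is at most
$$\frac{m\kappa^2\Delta^2b}{2\lambda}=\frac{A^2b}2.$$
By (2), the actual chain succeeds with probability at least $\frac14e^{-A^2b}$. ∎

### 4.4 The Upper Bound

> **Algorithm 1: Retraining with a growing code**
>
> For phases $j=0,\dots,J$, apply (6) to each level-$j$ block of the sample mean, as follows.
>
> 1. *Move.* For $120w$ generations, increase $s$ from 0 to 1 in equal steps.
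> 2. *Wait.* Keep $s=1$ for $k_j\Delta^2w+2w$ generations, where $k_j=\lceil\Delta^22^je^{C_12^{j+1}}\rceil$.
>
> After phase $J$, keep applying its stationary map. Stop at generation $T$.

In a moving step, $\|e_c\|\le\Delta\sqrt b/(240w)\le\lambda r_j$, as required. A product of $L$-Lipschitz maps on disjoint blocks is $L$-Lipschitz, so every learner has gain at most $L$.

For the analysis, we run all phases to completion even if they pass $T$. The length $N_j$ of phase $j$ satisfies
$$\lambda N_j\le\Delta^4e^{C2^j}.\tag{8}$$

**Lemma 13.** *From any state at the start of phase $j$, a given level-$j$ block is quiet during the phase and locked at its end, except with probability $\varepsilon_j=\exp(-c_1\Delta^22^j)$. Here $c_1>0$ is absolute.*

*Proof.* The waiting period contains $k_j$ trials of Lemma 12. All of them fail with probability at most $\exp(-k_je^{-C_1b})\le\exp(-\Delta^22^j)$. By Lemma 11 and (8), quietness fails with probability at most $\Delta^4\exp(C2^j-c\Delta^22^j)$. If a trial succeeds and the block is quiet, it is locked at the end. For large $C_0$, the two failure probabilities sum to at most $\varepsilon_j$. ∎

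**Theorem 14.** *In the rescaled units, Algorithm 1 satisfies $\mathbb E\|\theta_t-\theta\|^2\le49\Delta^2d$ for all $\theta$ and all $t\le T$.*

*Proof.* Let $a^j\in\mathbb Z^d$ collect the labels of the nearest centers at the end of phase $j$. At that time, on any union of level-$j$ blocks of total size $b$, the state is within $2\Delta\sqrt b$ of $\Delta a^j$.

*Phase 0.* A quiet coordinate moves by at most $r_0/16+3\lambda r_0<r_0$ per generation. It therefore cannot pass a point of $\Delta\mathbb Z$ without coming within $r_0/2$ of it, and then Lemma 11 holds it there. So it stays within $2\Delta$ of its initial value.

By Cauchy–Schwarz, (7) and (8), the event that the coordinate is not quiet contributes at most $C\Delta^2(1+\lambda N_0)^2\sqrt{\varepsilon_0}\le\Delta^2$ to its squared error. Thus, throughout phase 0,
$$\|\theta_t-\theta\|_{L^2}\le\sqrt5\,\Delta\sqrt d,\qquad\|\Delta a^0-\theta\|_{L^2}\le(\sqrt5+2)\Delta\sqrt d.\tag{9}$$

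*Phase $j\ge1$.* Call a block *good* if its children were locked at the end of phase $j-1$ and it is quiet in phase $j$. By Lemma 13, it is bad with probability at most $4\varepsilon_{j-1}$.

A good block starts within $\sqrt3\,r_{j-1}/4\le r_j/2$ of the center $c_0(a^{j-1})$. By Lemma 11 it follows that center. On this block, therefore, $a^j=a^{j-1}$ and $\|\theta_t-\Delta a^{j-1}\|\le\Delta\sqrt b$ throughout the phase.

On any block, (7) bounds the $L^4$ norms of both $\theta_t-\Delta a^{j-1}$ and $\Delta(a^j-a^{j-1})$ by $C\Delta\sqrt b(1+\lambda N_j)$. So the bad event contributes to either second moment at most
$$C\Delta^2b(1+\lambda N_j)^2\sqrt{\varepsilon_{j-1}}\ \le\ \Delta^2b\cdot\Delta^8e^{C2^j-c\Delta^22^j}\ \le\ 4^{-j}\Delta^2b.$$
The last inequality holds for all $j$ once $C_0$ is large. Summing over blocks, for $t$ in phase $j$,
$$\|\Delta(a^j-a^{j-1})\|_{L^2}\le2^{-j}\Delta\sqrt d,\qquad\|\theta_t-\Delta a^{j-1}\|_{L^2}\le\sqrt2\,\Delta\sqrt d.\tag{10}$$

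*After phase $J$.* There is now one block, and $2^J>d/2$. Except with probability $(1+\lambda T)e^{Cd-c\Delta^2d}$, it starts locked and remains quiet until $T$. It then stays within $\Delta\sqrt d$ of $\Delta a^J$. By (7), the exceptional event contributes at most
$$\Delta^2d\,(1+\lambda T)^3e^{Cd-c\Delta^2d}\le\Delta^2d,$$
because $\Delta^2d\ge C_0^2(d+\ln(1+\lambda T))$. Hence $\|\theta_t-\Delta a^J\|_{L^2}\le\sqrt2\,\Delta\sqrt d$.

Combining this with (9) and (10), Minkowski's inequality gives, at every time $t\le T$,
$$\|\theta_t-\theta\|_{L^2}\le(\sqrt5+2+1+\sqrt2)\Delta\sqrt d\le7\Delta\sqrt d.\qquad∎$$

*Proof of Theorem 1.* Theorems 7 and 8 give the lower bound. The sample mean attains it at $L=1$, and gives the upper bound when $\gamma T\le1$. Otherwise, in the original units, Theorem 14 gives risk at most
$$C\frac wn\big(d+\ln(1+\lambda T)\big).$$
By (5), $w\le5/\gamma\le5e^2\tau$ and $\lambda T\le T/\tau$. The upper bound follows. ∎

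## 5 Applications

### 5.1 Sample-Size Schedules

For the sample mean, the error stays bounded exactly when $\sum_t1/n_t$ converges [SSZ+24, XHC25]. No learner of gain at most 1 can relax this condition.

**Corollary 15.** *In the Gaussian model with sample sizes $n_t$, the minimax risk over learners of gain at most 1 is $d\sum_{t\le T}1/n_t$. If the infinite series diverges, then for any such learners and any two truths, the total variation distance between the two laws of $\theta_T$ tends to zero.*

*Proof.* Theorem 7 gives the lower bound, and the sample mean attains it. The second claim follows from Theorem 6 and Pinsker's inequality. ∎

### 5.2 Nonparametric Estimation

Fix $\beta>0$ and restrict the truth to the ellipsoid $\Theta_\beta=\{x\in\mathbb R^d:\sum_ii^{2\beta}x_i^2\le1\}$.

**Corollary 16.** *Let $T\le n$ and $d\ge k:=\lceil(n/T)^{1/(2\beta+1)}\rceil$. In the Gaussian model, the minimax risk over $\Theta_\beta$ for gain at most 1 is $\Theta\big((T/n)^{2\beta/(2\beta+1)}\big)$, with constants depending only on $\beta$.*

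*Proof.* The ellipsoid contains the box with $M_i=k^{-\beta-1/2}$ for $i\le k$ and $M_i=0$ otherwise. Theorem 7 gives the lower bound $k/(n/T+\pi^2k^{2\beta+1})$. Projecting every sample mean onto the first $k$ coordinates has gain 1 and risk at most $kT/n+k^{-2\beta}$. Both expressions have the stated order. ∎

### 5.3 Regression with Fresh Covariates

In each generation, draw a new matrix $X\in\mathbb R^{n\times d}$ with independent standard Gaussian entries. The labels are $y=X\theta_{t-1}+\xi$, with $\xi\sim\mathcal N(0,I_n)$. The learner outputs
$$\theta_t=\arg\min_x\Big\{\frac1{2n}\|y-Xx\|^2+\Omega_t(x)\Big\}.$$
Here $\Omega_t$ is any proper closed convex function. It may depend on $t$ and on the current $X$, but not on $y$.

**Theorem 17.** *For $n\ge100d$, each such learner has gain at most $1+Cd/n$. Consequently, for every sequence of convex penalties,*
$$\sup_\theta\mathbb E\|\theta_T-\theta\|^2\ge c\min\{dT/n,1\}.$$

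Ordinary least squares has error $dT/(n-d-1)$, so the bound is tight for $T\le n/d$.

*Proof.* Run one generation from two parameters with difference $\delta$, using the same $X$ and $\xi$. Let $\delta'$ be the difference of the outputs. Put $G=X^\top X/n$ and $u=\delta-\delta'$. The optimality conditions and the monotonicity of $\partial\Omega_t$ give
$$\langle Gu,\delta'\rangle\ge0,\qquad\text{that is,}\qquad\langle u,G\delta\rangle\ge\langle u,Gu\rangle.\tag{11}$$
Expanding $\|\delta-u\|^2$ and using (11),
$$\|\delta'\|^2\le\|\delta\|^2+2\langle(G-I)\delta,u\rangle-\langle u,(2G-I)u\rangle.$$
On the event $G\succeq\frac34I$, maximizing over $u$ bounds the right side by $\|\delta\|^2+2\|(G-I)\delta\|^2$. A Gaussian moment calculation gives
$$\mathbb E\|(G-I)\delta\|^2=\frac{d+1}n\|\delta\|^2.$$

The complementary event has probability at most $e^{-n/2000}$. This follows from $n\ge100d$ and the bound $\Pr[s_{\min}(X)\le\sqrt n-\sqrt d-s]\le e^{-s^2/2}$ on the least singular value [DS01]. On that event we use (11) and Cauchy–Schwarz to obtain $\langle\delta',G\delta'\rangle\le\langle\delta,G\delta\rangle$, and hence
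$$\|\delta'\|^2\le\operatorname{tr}(G^{-1})\,\langle\delta,G\delta\rangle.$$

Each diagonal entry of $G^{-1}$ has the law of $n/\chi^2_{n-d+1}$, and $\langle\delta,G\delta\rangle$ has the law of $\|\delta\|^2\chi_n^2/n$. The two factors therefore have $L^4$ norms at most $Cd$ and $C\|\delta\|^2$. By Hölder's inequality, this event contributes at most $Cde^{-n/4000}\|\delta\|^2\le C(d/n)\|\delta\|^2$.

Altogether $\mathbb E\|\delta'\|^2\le(1+Cd/n)\|\delta\|^2$, which proves the bound on the gain. By (5), $\tau\ge c\min\{T,n/d\}$. Theorem 7 completes the proof. ∎

## A Gain of Standard Estimators

*Proof of Proposition 4.* Couple the samples from $\mathcal N(x,I)$ and $\mathcal N(x+\delta,I)$ by translating each sample by $\delta$. The sample means then differ by $\delta$, and so do the outputs of any translation-equivariant estimator. This proves part 1 and the second claim of part 3.

For part 2, let $\delta'$ be the difference of the two minimizers. Monotonicity of the subdifferential of $\Omega+\frac\rho2\|\cdot\|^2$ gives $\langle\delta-(1-\rho)\delta',\delta'\rangle\ge0$. Hence $\|\delta'\|\le\|\delta\|/(1-\rho)$.

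Finally, the Jacobian of a posterior mean with respect to $Y$ is $n$ times the posterior covariance. Under a log-concave prior, the posterior is $n$-strongly log-concave. Its covariance is therefore at most $I/n$ by the Brascamp–Lieb inequality [BL76]. So the posterior mean is 1-Lipschitz, and part 1 applies. ∎
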